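# Tight Decimated Framelets from Laplacian Eigenvectors: A Sharp Square-Root Limit on the Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decimated framelets store the coarse scales of a graph signal on clusters of vertices. Zheng, Zhou, Wang and Zhuang obtain tight systems of this kind by replacing the Laplacian eigenvectors with a basis adapted to the clusters. This paper determines how much decimation is possible when the eigenvectors are kept. Let $G$ be any connected graph on $N$ vertices, and let $\Delta$ be the least maximum degree of a spanning tree. For almost all edge weights, a nondegenerate level of a tight system with $m<N$ clusters carries fewer than $\sqrt{2m}+\Delta+2$ eigenvectors, whatever the clusters, quadrature weights and filters. A bandwidth of $\lfloor\sqrt{2m}\rfloor-1$ is attainable. Hence, when $\Delta\le\sqrt N$, the least redundancy of a dyadic tight system is $\frac12\log_2N+O(1)$, half that of the undecimated system. For every connected graph, the largest bandwidth that permits any decimation is of order $\sqrt N+\Delta$. The proof combines the Galois symmetry of the spectrum with a degeneration along a spanning tree.

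**Keywords:** Graphs, Decimated tight framelets, Coarse-grained chain, Graph Laplacian, Aliasing, Quadrature, Redundancy

## 1. Introduction

Subsampling is what makes a multiscale representation economical. On a circle, a signal with $k$ low frequencies can be stored, with its energy preserved exactly, on $O(k)$ points. The reason is algebraic: products of $k$ low-frequency exponentials span only $O(k)$ dimensions. The sample counts of successive octaves then form a geometric series, and the redundancy stays bounded.

Zheng, Zhou, Wang and Zhuang (2022) carry this scheme to graphs, with clusters of a coarse-grained chain in place of sample points. Their characterization of tightness applies to any orthonormal basis. Their construction satisfies it with a basis whose first vectors are constant on clusters. Those vectors are in general not Laplacian eigenvectors, so the resulting filters are not functions of the Laplacian.

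It is natural to ask whether a better choice of clusters would make this replacement unnecessary. There are exponentially many partitions to choose from, and on an unweighted path an obvious one works (Section 7). We show that this success is exceptional. Let $\Delta$ be the least maximum degree of a spanning tree of the graph. Thus $\Delta=2$ for paths, rectangular grids and complete graphs. Our results hold for almost all edge weights on each fixed graph, and are as follows.

1. **Bandwidth.** The largest number of eigenvectors that $m$ clusters, $2\le m<N$, can carry without aliasing lies between $\sqrt{2m}-2$ and $\sqrt{2m}+\Delta+2$ (Theorem 3 and Proposition 13). The upper bound allows disconnected clusters, complex quadrature weights and any set of eigenvectors.
2. **Redundancy.** A dyadic tight system has redundancy at least $\log_2\bigl(N/(\sqrt N+\Delta)\bigr)-O(1)$ (Theorem 10). This is attained on every graph with $\Delta\le\sqrt N$, and on complete bipartite graphs for larger $\Delta$ (Corollary 14).
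3. **Alias cancellation.** For $\Delta\le\sqrt N$, the bound $\frac12\log_2N-O(1)$ persists for biorthogonal octave filter banks in which neighbouring channels may cancel each other's aliasing (Theorem 11).
4. **Threshold.** On every connected graph, decimation ceases to be possible at a bandwidth of order $\sqrt N+\Delta$ (Theorem 15).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the main bound, and Section 5 applies it to framelets and filter banks. Section 6 gives the matching constructions. An example and a discussion follow in Sections 7 and 8.

## 2. Related Work

**Framelets and filter banks.** The spectral systems of Hammond et al. (2011) and Dong (2017) are undecimated. Wang and Zhuang (2020) decimate on manifolds by using quadrature rules that are exact on products of eigenfunctions. Wu and Zhuang (2026) obtain nearly tight systems from Marcinkiewicz–Zygmund measures. Narang and Ortega (2012) cancel aliasing through the spectral symmetry of the normalized Laplacian of a bipartite graph. Pavez et al. (2022) obtain such a symmetry on other graphs by changing the inner product.

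**Quadrature.** Carathéodory's theorem discretizes the $L_2$ norm of a $k$-dimensional real space exactly with $\binom{k+1}2$ nodes, and some spaces need that many; see Dai et al. (2019). Bartel (2026) proves lower bounds for Marcinkiewicz–Zygmund inequalities on spaces built from equiangular tight frames and from the edges of a complete graph. For graphs, Steinerberger and Thomas (2022) integrate $k$ eigenvectors with $k$ nodes, and Babecki and Shiroma (2024) construct weighted graphs with prescribed eigenpolytopes. Lu and Steinerberger (2018) show that products of elliptic eigenfunctions lie approximately in a space of small dimension.

**Generic spectra.** Poignard et al. (2018) prove that generic weights on a connected graph give a simple spectrum. Emmrich et al. (2025) use the Galois group of the characteristic polynomial to show that minors of the eigenvector matrix do not vanish. Lemma 4(ii) below is that argument. Lemma 9 is in the spirit of the uniform position principle of Harris (1980).

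**Most related works.** The framework and the tightness identity are those of Zheng et al. (2022). Our quadratic construction is the standard Carathéodory argument. The quadrature lower bounds above concern point evaluations on specially chosen spaces or graphs. Here the graph is prescribed, and all cluster averages are allowed. A parameter count does not settle this case: a sparse graph has only $O(N)$ edge weights, so its eigenvectors are far from arbitrary. On a star, for example, $O(k)$ nodes suffice even for generic weights (Lemma 12). The new ingredient is the rank estimate of Sections 4.3 and 4.4.

## 3. Preliminaries

### 3.1 Graphs and Generic Weights

Let $G=(V,E)$ be a connected simple graph with $N\ge3$ vertices and positive edge weights $w$. Its Laplacian is
$$(Lf)(x)=\sum_y w_{xy}\bigl(f(x)-f(y)\bigr).$$
The eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with real orthonormal eigenvectors $u_1,\dots,u_N$. We call the indices *modes*. The modes $\ell\ge2$ are *nonconstant*. Throughout, $\Delta\ge2$ is the least maximum degree of a spanning tree of $G$.

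The weights are *generic* if they are algebraically independent over $\mathbb Q$.

**Proposition 1.** *The weights are almost surely generic in each of the following cases.*

*(i) They have a joint density.*

*(ii) They are $w_{xy}=\exp(-|z_x-z_y|^2)$, where the points $z_x\in\mathbb R^d$ have a joint density. The edge set may depend on the points.*

*Proof.* There are countably many nonzero rational polynomials, and each has a null zero set. This proves (i).

For (ii), the quadratic forms $|z_x-z_y|^2$, over all unordered pairs, are linearly independent. A nonzero polynomial in their negative exponentials is therefore a sum $\sum_a c_ae^{-q_a}$ with distinct quadratic forms $q_a$ and $c_a\ne0$. It is not identically zero on the ray through a configuration at which the $q_a$ take distinct values. Being analytic, it has a null zero set. ∎

Case (i) includes the random graphs simulated by Zheng et al. Case (ii) includes nearest-neighbour graphs with Gaussian weights.

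### 3.2 Rules and Decimated Framelets

For a cluster $C\subseteq V$, let $u_\ell(C)$ be the average of $u_\ell$ on $C$. A *rule* is a partition $P$ of $V$ together with numbers $\omega_C\in\mathbb C$, $C\in P$. Put
$$Q_{\ell\ell'}=\sum_{C\in P}\omega_C\,u_\ell(C)\,u_{\ell'}(C).$$
The rule is *alias-free* on a set $S$ of modes if $Q_{\ell\ell'}=0$ for all distinct $\ell,\ell'\in S$. It is *exact* on $S$ if in addition $Q_{\ell\ell}=1$ for $\ell\in S$.

The rule is *nondegenerate* if $Q_{\ell\ell'}\ne0$ for some $\ell,\ell'\ge2$, possibly equal. This only excludes rules whose form vanishes on all signals of mean zero. Sampling at vertices is a special case of a rule, in which the unsampled vertices form one cluster of weight zero.

We recall the systems of Zheng et al. (2022, Section 4.2), taken here with the Laplacian eigenbasis and cluster averages. Let $P_0,\dots,P_J$ be successively finer partitions, with $N_j=|P_j|$. Level $j$ has nonnegative weights $\omega_{j,C}$ and matrix $Q^j$. Level $J$ consists of singletons of weight one, and level $J+1$ is a copy of it. The framelets are
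$$\varphi_{j,C}=\sqrt{\omega_{j,C}}\sum_\ell\alpha_j(\ell)\,u_\ell(C)\,u_\ell,\qquad C\in P_j,$$
$$\psi^n_{j,C}=\sqrt{\omega_{j+1,C}}\sum_\ell\beta^n_j(\ell)\,u_\ell(C)\,u_\ell,\qquad C\in P_{j+1},\quad 1\le n\le r_j.$$
Here $\alpha_j(\ell)$ and $\beta_j^n(\ell)$ are the values of the generators at the $\ell$th frequency, and $r_j\ge1$ for $j<J$.

Let $S_j=\{\ell:\alpha_j(\ell)\neq0\}$, and call $k_j=|S_j|$ the *bandwidth* of level $j$. The refinement relations force $\alpha_j$ and $\beta_j^n$ to vanish outside $S_{j+1}$ for $j<J$.

As in that paper, we require tightness from every starting level. That is, the system is *tight* if, for each $J_1$, the $\varphi_{J_1,C}$ and the $\psi^n_{j,C}$ with $j\ge J_1$ form a frame with both bounds equal to one. Their characterization states that this holds exactly when $|\alpha_J|^2+\sum_n|\beta_J^n|^2=1$ and, for $j<J$ and all $\ell,\ell'$,
$$\overline{\alpha_j(\ell)}\alpha_j(\ell')\,Q^j_{\ell\ell'}=\Bigl[\overline{\alpha_{j+1}(\ell)}\alpha_{j+1}(\ell')-\sum_n\overline{\beta^n_j(\ell)}\beta^n_j(\ell')\Bigr]Q^{j+1}_{\ell\ell'}.\tag{1}$$

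**Lemma 2.** *In a tight system, the rule of level $j$ is alias-free on $S_j$.*

*Proof.* We have $Q^J=I$. Since $S_j\subseteq S_{j+1}$, the claim follows from (1) by downward induction. ∎

## 4. Aliasing of Cluster Averages on $G$

This section proves the following theorem.

**Theorem 3.** *Let $G$ have generic weights, and consider a nondegenerate rule with $m<N$ clusters.*

*(i) If the rule is alias-free on a set of $n\ge\Delta+2$ nonconstant modes, then*
$$m>\binom{n-\Delta}2.$$
*Consequently, any set on which it is alias-free has fewer than $\sqrt{2m}+\Delta+2$ modes.*

*(ii) If $Q$ vanishes on $A\times B$, where $A$ and $B$ are disjoint sets of nonconstant modes of sizes $a,b>\Delta$, then*
$$m>(a-\Delta)(b-\Delta).$$

Each condition $Q_{\ell\ell'}=0$ is a linear equation in the $m$ weights, and we show that these equations have nearly maximal rank. To do so we grow a subtree of $G$ in stages. Each stage attaches new pieces by weak edges. This creates a slow eigenvector, whose products with the earlier eigenvectors distinguish all the clusters just reached. Galois symmetry then transfers the estimate from these particular eigenvectors to any others.

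### 4.1 Symmetry of the Generic Spectrum

Contracting edges will produce vertex masses. We therefore allow a diagonal matrix $\mu$ of positive integers and consider the eigenproblem $Lu=\lambda\mu u$.

**Lemma 4.** *Consider a connected simple graph on $n\ge2$ vertices, with masses $\mu$ and generic weights $w$. Let $F=\mathbb Q(w)$.*

*(i) The nonzero eigenvalues are distinct, and their Galois group over $F$ is the full symmetric group. The corresponding eigenvectors can be scaled so that they lie over the splitting field and are permuted along with the eigenvalues.*

*(ii) For any $r\le n-1$ distinct vertices $x_i$ and any $r$ distinct nonconstant modes, the matrix $(u_\ell(x_i))$ is invertible. In particular, no eigenvector has a zero entry.*

*(iii) If the graph is a tree, its nonzero eigenvalues are algebraically independent over $\mathbb Q$.*

*Proof.* Treat the weights as indeterminates and put $p(\lambda)=\det(\lambda I-\mu^{-1}L)/\lambda$. This polynomial is monic in $\lambda$, homogeneous in $(\lambda,w)$, and of degree exactly one in each weight. Connectivity gives $p(0)\neq0$.

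(i) We first show that $p$ is irreducible. Suppose $p=p_1p_2$ with monic factors of positive degree. By Gauss's lemma they lie in $\mathbb Q[w,\lambda]$, and they are homogeneous. Each involves a weight, since neither is a power of $\lambda$. Each weight occurs in exactly one factor. By connectivity, there are adjacent edges $e=xy$ and $f=yz$ whose weights occur in different factors.

Set all other weights to zero, and put $a=\mu_x^{-1}+\mu_y^{-1}$ and $b=\mu_y^{-1}+\mu_z^{-1}$. Then $p$ becomes
$$\lambda^{n-3}\bigl(\lambda^2-(aw_e+bw_f)\lambda+(ab-\mu_y^{-2})w_ew_f\bigr).$$
The factorization would force this to equal $\lambda^{n-3}(\lambda-aw_e)(\lambda-bw_f)$, which is false. So $p$ is irreducible, its roots are distinct, and its Galois group is transitive.

We use the standard specialization theorem: if setting some variables to zero leaves a monic polynomial separable, then the Galois group of the result embeds, as a permutation group, in that of the original.

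For trees we induct on $n$, the case $n=2$ being trivial. Setting a pendant weight to zero turns $p$ into $\lambda$ times the polynomial of a smaller tree. The group therefore contains all permutations that fix one root. Being transitive, it is the full symmetric group. For a general graph, specialize to a spanning tree.

Finally, choose an eigenvector for $\lambda_2$ with entries in $F(\lambda_2)$ and take its conjugates.

(ii) The nonconstant eigenvectors span the hyperplane $\sum_x\mu_xf(x)=0$. On this hyperplane the values at $r\le n-1$ vertices can be prescribed. Hence some choice of $r$ modes gives an invertible matrix, and by (i) every choice does.

(iii) It suffices to treat the $n-1$ nonleading coefficients of $p$. We induct on $n$, the case $n=2$ being clear. Suppose the coefficients satisfy a nonzero polynomial relation. Since $p(0)\ne0$, we may assume that the variable representing $p(0)$ does not divide the relation. Setting a pendant weight to zero then gives a nonzero relation for the smaller tree, a contradiction. ∎

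### 4.2 Generic Rank and Degeneration

Fix a partition $P$ of $V$ into $m\ge2$ clusters. Functions on a subset of $V$ are extended by zero. Write
$$s(f)=\Bigl(\sum_{x\in C}f(x)\Bigr)_{C\in P},$$
and let $\odot$ denote the entrywise product.

Let $\Gamma$ be a connected subgraph of $G$, with unit masses and generic weights. Let $H$ be a simple graph with at most $|V(\Gamma)|-1$ vertices. Label its vertices by distinct nonconstant modes of $\Gamma$. Using the eigenvectors of $\Gamma$, define
$$\rho(\Gamma,H)=\dim\operatorname{span}\{s(u_\ell)\odot s(u_{\ell'}):\ell\ell'\in E(H)\}.$$
By Lemma 4(i), this number does not depend on the labelling. It does not depend on the generic weights either, since an isomorphism $\mathbb Q(w)\to\mathbb Q(w')$ extends to the splitting fields.

**Lemma 5.** *Let $T$ be a subtree of $\Gamma$, partitioned into connected blocks. Contract the blocks to obtain a tree $\widetilde T$, with the block sizes as masses and with arbitrary positive edge weights. Assign to the vertices of $H$ eigenvectors $f_v$ of $\widetilde T$ for distinct simple nonzero eigenvalues, regarded as functions constant on blocks. Then*
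$$\dim\operatorname{span}\{s(f_v)\odot s(f_{v'}):vv'\in E(H)\}\le\rho(\Gamma,H).$$
*In particular, $\rho(T,H)\le\rho(\Gamma,H)$ whenever the left side is defined.*

*Proof.* Give the edges of $T$ between blocks their prescribed weights, the edges of $T$ inside blocks weight $t$, and all other edges of $\Gamma$ weight zero. The Laplacian has the form $L_0+tL_1$.

By the Schur complement formula, $(I+L_0+tL_1)^{-1}$ converges as $t\to\infty$ to a symmetric operator $R$. On $\ker L_1$, this operator is the inverse of the compression of $I+L_0$. On the orthogonal complement it is zero. Hence each $f_v$ is an eigenvector of $R$ for a simple eigenvalue in $(0,1)$.

Generic positive weights are dense among nonnegative weights. So $R$ is also a limit of matrices $(I+L)^{-1}$ with generic weights, and the $f_v$ are limits of eigenvectors for distinct nonconstant modes of these Laplacians. Rank cannot increase in a limit. ∎

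### 4.3 Adding One Mode

Fix a spanning tree $T$ of $G$ with maximum degree $\Delta$. A cluster is *new* for a subtree if it is disjoint from that subtree.

A *shoot* from a subtree is a path in $T$, outside the subtree, with the following properties:

- its first vertex is adjacent in $T$ to the subtree;
- its last vertex lies in a new cluster;
- none of its other vertices lies in a new cluster.

A shoot may be a single vertex. Adding a shoot reaches exactly one new cluster.

**Lemma 6.** *Let $T''$ arise from a subtree $T'$ by adding $q\ge1$ shoots in succession. Suppose that the components of $T''-T'$ are attached to distinct vertices of $T'$. Let $H'$ have at most $|V(T')|-1$ vertices, and let $H''$ arise from it by adding one vertex of degree $d\ge q$. Then*
$$\rho(T'',H'')\ge\rho(T',H')+q.$$

*Proof.* Contract each shoot to one node. The components of $T''-T'$ become trees $K_1,\dots,K_r$ with $q$ nodes in total. Let $K_i$ have mass matrix $\mu_i$ and total mass $M_i$, and let it be attached by an edge $x_iy_i$ with $x_i\in T'$.

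Give $T'$ and the $K_i$ jointly generic weights, and let $L_i$ be the Laplacian of $K_i$. Give the edge $x_iy_i$ weight $\varepsilon M_i$. In this proof, $(\lambda_\ell,u_\ell)$ are the nonconstant eigenpairs of $T'$, scaled as in Lemma 4(i). Label $H'$ by these modes, and let $D$ be the set of labels of the $d$ neighbours of the added vertex.

A tree has as many nonzero eigenvalues as edges. By Lemma 4(iii), the weights of $K_i$ are therefore algebraic over the field generated by its eigenvalues. It follows that the nonzero eigenvalues of all the $K_i$ together are algebraically independent over the field of the weights of $T'$. In particular, they differ from the $\lambda_\ell$.

*Step 1: the old modes.* At $\varepsilon=0$, each $\lambda_\ell$ is a simple eigenvalue of the contracted graph. It continues to a simple eigenvalue $\lambda_\ell^\varepsilon$ with eigenvector $u_\ell^\varepsilon$, which tends to $u_\ell$ on $T'$ and to zero elsewhere. The eigenvalue equation on $K_i$ reads
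$$(L_i-\lambda_\ell^\varepsilon\mu_i)\,u^\varepsilon_\ell|_{K_i}=\varepsilon M_i\bigl(u^\varepsilon_\ell(x_i)-u^\varepsilon_\ell(y_i)\bigr)\delta_{y_i}.$$
Hence, on $K_i$,
$$\varepsilon^{-1}u^\varepsilon_\ell\longrightarrow a_\ell:=M_i\,u_\ell(x_i)\,(L_i-\lambda_\ell\mu_i)^{-1}\delta_{y_i}.\tag{2}$$

*Step 2: the added mode.* At $\varepsilon=0$, the kernel consists of the functions constant on $T'$ and on each $K_i$. To first order in $\varepsilon$, the zero eigenvalue splits according to the compression of the perturbation to this kernel (Kato, 1995, Chapter II).

Put $n'=|V(T')|$ and $M=\sum_iM_i$. The compression is the eigenproblem of a star with central mass $n'$, leaf masses $M_i$ and edge weights $M_i$. Its eigenvalues are $0$, then $1$ with multiplicity $r-1$, and finally $1+M/n'$.

The last of these is simple. For small $\varepsilon>0$ it gives a simple nonzero eigenvalue of order $\varepsilon$. The eigenvector $u_*^\varepsilon$ can be scaled to tend to $1$ on every $K_i$ and to $-M/n'$ on $T'$. Assign it to the added vertex of $H''$.

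*Step 3: a triangular limit.* Form the matrix whose rows are the products of cluster sums along the edges of $H''$. Let $C_1,\dots,C_q$ be the clusters reached by the shoots, in order. Divide their columns by $\varepsilon$ and let $\varepsilon\to0$.

In these columns, the rows of $H'$ were $O(\varepsilon^2)$ before division, by (2). Omitting zero columns, the limit is therefore
$$\begin{pmatrix}X&0\\ *&Y\end{pmatrix},\qquad \operatorname{rank}X=\rho(T',H'),\qquad Y_{\ell j}=|C_j\cap T''|\sum_{z\in C_j\cap T''}a_\ell(z)\quad(\ell\in D).$$
By Lemma 5, it remains to prove that $Y$ has rank $q$.

*Step 4: the rank of $Y$.* The cluster $C_j$ meets the $j$th shoot in one vertex and meets no earlier shoot. So the columns of $Y$ are an invertible triangular transform of the $q$ vectors $(a_\ell(z))_{\ell\in D}$, where $z$ runs over the nodes of the $K_i$.

Let $\phi_\nu$ be the $\mu_i$-orthonormal eigenvectors of $K_i$, indexed by their eigenvalues $\nu$. Then
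$$a_\ell(z)=M_i\sum_\nu\phi_\nu(z)\,\phi_\nu(y_i)\,\frac{u_\ell(x_i)}{\nu-\lambda_\ell},\qquad z\in K_i.$$
Every $\phi_\nu(y_i)$ is nonzero by Lemma 4(ii), or trivially if $K_i$ is a single node. Thus the column space of $Y$ is spanned by the $q$ vectors
$$g_i(\nu)=\Bigl(\frac{u_\ell(x_i)}{\nu-\lambda_\ell}\Bigr)_{\ell\in D},\qquad \nu\in\operatorname{spec}K_i,\quad 1\le i\le r.$$

The $x_i$ are distinct and $r\le q\le d\le n'-1$. By Lemma 4(ii), the vectors $g_1(0),\dots,g_r(0)$ are independent.

Now regard the other $q-r$ arguments as variables. No curve $t\mapsto g_i(t)$ lies in a proper subspace of $\mathbb R^D$, because its coordinates have distinct poles and nonzero residues. Since $q\le d$, we can choose the arguments one at a time so that all $q$ vectors are independent.

Some $q\times q$ minor is therefore a nonzero rational function of these arguments, with coefficients algebraic over the field of the weights of $T'$. The actual arguments are algebraically independent over that field, so the minor does not vanish at them. ∎

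### 4.4 Growing the Tree

**Proposition 7.** *Let $H$ have vertices $v_1,\dots,v_h$, where $\Delta\le h\le N-1$. Let $d_i$ be the number of earlier neighbours of $v_i$, and suppose that $1\le d_2\le\dots\le d_h$. Then*
$$\rho(G,H)\ge\min\{m-2,\ d_2+\dots+d_{h-\Delta+2}\}.$$

*Proof.* We build subtrees $T_1\subset T_2\subset\cdots$ of $T$, pairing $T_i$ with the subgraph of $H$ on $v_1,\dots,v_i$. Each stage will satisfy the hypotheses of Lemma 6. By Lemmas 5 and 6, $\rho(G,H)$ is then at least the total number of shoots added.

Let $T_1$ be an edge of $T$ joining two different clusters. There remain $m-2$ new clusters. Each stage adds a vertex, so $T_i$ has at least $i+1$ vertices.

Suppose $T_{i-1}$ is built and $i\le h-\Delta+2$. Call the components of $T-T_{i-1}$ *branches*. At most $\Delta-1$ branches are attached to any one vertex. Colour the branches with $\Delta-1$ colours, using different colours at each vertex.

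If a branch meets a new cluster, it contains a shoot: follow the path towards that cluster and stop at the first vertex in any new cluster. This remains true as further shoots are added. Shoots taken within one colour form components attached to distinct vertices.

If the branches of some colour together meet at least $d_i$ new clusters, add $d_i$ shoots within that colour to obtain $T_i$. If this is possible for every $i\le h-\Delta+2$, we obtain the second term of the minimum.

Otherwise, at some stage $i\le h-\Delta+2$, every colour meets fewer than $d_i$ new clusters. Keep this colouring and treat the colours in turn. For each colour that still meets a new cluster, use one stage to add shoots until it meets none. This leaves the branches of the other colours intact.

Lemma 6 applies to each of these stages because the $d_i$ are nondecreasing. The last stage has index at most $i+\Delta-2\le h$. All $m-2$ new clusters have then been reached. ∎

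Taking singleton clusters gives a statement of independent interest.

**Corollary 8.** *Let the weights be generic. For any $n\ge\Delta$ nonconstant eigenvectors, the products $u_\ell u_{\ell'}$ with $\ell<\ell'$ span a space of dimension at least $\min\{N-2,\binom{n-\Delta+2}2\}$. If $G$ has a Hamiltonian path and $\binom n2\le N-2$, these products are linearly independent.*

### 4.5 Proof of Theorem 3

Proposition 7 leaves two dimensions, which we remove by symmetry. From now on all eigenvectors belong to $G$. Let $W$ be the span of $s(u_\ell)\odot s(u_{\ell'})$ over all pairs of distinct nonconstant modes.

For $H=K_h$ with $h\ge2$, put $H^+=K_{h+1}$. For $H=K_{a,b}$ with $a,b\ge1$, put $H^+=K_{a+1,b+1}$.

**Lemma 9.** *If $H^+$ has at most $N-1$ vertices and $\rho(G,H^+)=\rho(G,H)$, then every labelled copy of $H$ spans $W$.*

*Proof.* Two labellings of $H$ that differ at one vertex lie in a common labelled copy of $H^+$. The three spans have equal dimension, so they coincide. Since there is an unused label, any two labellings are joined by a sequence of such changes. Thus all labellings give the same span. Every pair of distinct nonconstant modes is an edge in some labelling, so this span is $W$. ∎

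*Proof of Theorem 3.* Nondegeneracy implies $m\ge2$. Suppose that the asserted inequality for $m$ fails.

In case (i), take $H=K_{n-2}$. Then $d_i=i-1$, and the sum in Proposition 7 equals $\binom{n-\Delta}2$.

In case (ii), take $H=K_{a-2,b-2}$, which has at least $2\Delta-2\ge\Delta$ vertices. List them from alternate sides until the smaller side is exhausted, and then list the rest. The $d_i$ are positive and nondecreasing. Deleting the last $\Delta-2$ vertices leaves at least $(a-\Delta)(b-\Delta)$ edges.

In both cases $\rho(G,H)\ge m-2$. If the rank increases at both steps from $H$ to $H^+$ to $H^{++}$, it reaches $m$. Otherwise Lemma 9 applies. Either way, every labelled copy of $H^{++}$ spans $W$.

By hypothesis, $Q$ vanishes on the edges of such a copy. Hence the vector $(\omega_C/|C|^2)_C$ annihilates $W$.

Scale the eigenvectors as in Lemma 4(i). The Galois group permutes the generators of $W$, so it fixes their reduced row echelon form. The annihilator of $W$ therefore has a basis in $F^m$, where $F=\mathbb Q(w)$.

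For a vector $\eta$ in this basis, consider the matrix
$$\Bigl(\sum_C\eta_C\,s(u_\ell)_C\,s(u_{\ell'})_C\Bigr)_{\ell,\ell'\ge2}.$$
It is diagonal, and its diagonal entries are Galois conjugates of one another. The coordinates of each $s(u_\ell)$ sum to zero, so its rank is at most $m-1<N-1$. Thus one diagonal entry vanishes, and hence all of them do.

By linearity, $Q_{\ell\ell'}=0$ for all $\ell,\ell'\ge2$. This contradicts nondegeneracy.

For the last assertion of (i), a set of $k$ modes contains $n\ge k-1$ nonconstant ones. If $n\le\Delta+1$, then $k\le\Delta+2$. Otherwise $(n-\Delta-1)^2<2m$, and so $k<\sqrt{2m}+\Delta+2$. ∎

## 5. Redundancy of Framelet Systems on $G$

### 5.1 Decimated Tight Framelets

Call a system *dyadic* if $J=\lceil\log_2N\rceil$, the bandwidths are $k_j=\min\{2^j,N\}$, and the rules of levels $j\ge1$ are nondegenerate. Its *redundancy* is the number of framelets in the system starting at level $0$, divided by $N$. With one high pass at each level below $J$ and no decimation, the redundancy is $J+1$.

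**Theorem 10.** *Let the weights be generic. In a tight system, every level with a nondegenerate rule satisfies*
$$N_j=N\qquad\text{or}\qquad k_j<\sqrt{2N_j}+\Delta+2.$$
*Every dyadic tight system has redundancy at least*
$$\log_2\frac N{\sqrt{2N}+\Delta+2}.$$
*When $\Delta\le\sqrt N$, this is at least $\frac12\log_2N-2$.*

*Proof.* The first assertion follows from Lemma 2 and Theorem 3. The system has at least $\sum_{j=0}^JN_j$ elements, and $N_j=N$ whenever $2^j\ge\sqrt{2N}+\Delta+2$. Counting these levels gives the second assertion. If $\Delta\le\sqrt N$, the denominator is at most $4\sqrt N$. ∎

Clusters of weight zero offer no real saving. They can be merged without changing $Q$, so each of the levels just counted has at least $N-1$ nonzero weights.

### 5.2 Filter Banks with Alias Cancellation

Classical wavelets also decimate their high-pass channels and cancel the aliasing between channels. To allow this, give each channel $i$ its own rule, with $m_i$ clusters and matrix $Q^i$. Give it a spectral analysis filter $h_i$ and a spectral synthesis filter $g_i$. The partitions need not be nested. Perfect reconstruction means
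$$\sum_i g_i(\ell)\,Q^i_{\ell\ell'}\,h_i(\ell')=\delta_{\ell\ell'}.\tag{3}$$
In an *octave bank*, the two filters of channel $i\ge0$ are nonzero precisely on the modes $2^{i-1}<\ell\le2^{i+1}$, and every rule is nondegenerate.

**Theorem 11.** *Let the weights be generic. In an octave bank with perfect reconstruction,*
$$m_i\ge\min\{N,\ (2^{i-1}-\Delta)(2^i-\Delta)\}\qquad\text{whenever }\ \Delta<2^{i-1}\le N/4.$$
*If $\Delta\le\sqrt N$, then $\sum_im_i\ge N(\frac12\log_2N-4)$.*

*Proof.* Let $A$ and $B$ be the sets of modes in $(2^{i-1},2^i]$ and $(2^i,2^{i+1}]$. For $(\ell,\ell')\in A\times B$, only channel $i$ contributes to (3). So $Q^i$ vanishes on $A\times B$, and Theorem 3(ii) applies. If $\Delta\le\sqrt N$, it gives $m_i=N$ for every integer $i$ with $\frac12\log_2N+2\le i\le\log_2N-1$. ∎

## 6. Construction of Matching Systems on $G$

In this section the spectrum is assumed simple, as it is for generic weights. For a bandwidth $k$, put $\mathbf u(x)=(u_1(x),\dots,u_k(x))^\top$. Let $D(k)$ be the dimension of the span of the matrices $\mathbf u(x)\mathbf u(x)^\top$, so that $D(k)\le\binom{k+1}2$.

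### 6.1 Small Separators

**Lemma 12.** *Let $Z\subseteq V$. As $\omega$ ranges over the real functions constant on each component of $G-Z$, the matrices $\sum_x\omega(x)\mathbf u(x)\mathbf u(x)^\top$ span a space of dimension at most $|Z|(k-1)+k$. In particular, if some $\tau$ vertices meet every edge, then $D(k)\le\tau(k-1)+k$.*

*Proof.* The eigenvalue equations give
$$(\lambda_\ell-\lambda_{\ell'})\sum_x\omega(x)u_\ell(x)u_{\ell'}(x)=\sum_{xy\in E}w_{xy}\bigl(\omega(x)-\omega(y)\bigr)\bigl(u_\ell(x)u_{\ell'}(y)-u_\ell(y)u_{\ell'}(x)\bigr).$$
Only edges that meet $Z$ contribute. As a matrix, the right side therefore has the form
$$\sum_{x\in Z}\bigl(\mathbf u(x)b_x^\top-b_x\mathbf u(x)^\top\bigr),\qquad b_x\in\mathbb R^k.$$
Such matrices span at most $|Z|(k-1)$ dimensions. They determine the off-diagonal entries, and the diagonal adds at most $k$ dimensions. ∎

### 6.2 Nested Exact Rules

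**Proposition 13.** *For any bandwidths $1\le k_0\le\dots\le k_J=N$, there is a tight system with $S_j=\{1,\dots,k_j\}$, exact rules, one high pass at each level below $J$, and*
$$N_j\le\min\{N,\ D(k_j)+1\}.$$
*In particular, for $2\le m<N$, the bandwidth $\lfloor\sqrt{2m}\rfloor-1$ is attained with at most $m$ clusters.*

*Proof.* Start with $X_J=V$ and unit weights. Suppose that positive weights on $X_{j+1}$ are exact for the first $k_{j+1}$ modes. Then the identity matrix of size $k_j$ is a positive combination of the matrices $\mathbf u(x)\mathbf u(x)^\top$, $x\in X_{j+1}$. By Carathéodory's theorem for cones, it is such a combination over a subset $X_j$ of size at most $D(k_j)$.

Let $P_j$ consist of the singletons of $X_j$ and, if it is nonempty, the cluster $V\setminus X_j$ with weight zero. These partitions are nested.

Let $\alpha_j$ be the indicator of $S_j$, put $\beta^1_j=\alpha_{j+1}-\alpha_j$ for $j<J$, and use no high pass at level $J$. Then (1) holds, so the system is tight. The last assertion follows from $\binom{k+1}2+1\le m$ for $k=\lfloor\sqrt{2m}\rfloor-1$. ∎

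**Corollary 14.** *For generic weights, let $R$ be the least redundancy of a dyadic tight system.*

*(i) If $\Delta\le\sqrt N$, then $\frac12\log_2N-2\le R\le\frac12\log_2N+4$.*

*(ii) If $G=K_{\tau,N-\tau}$ with $1\le\tau\le\sqrt N$, then $\log_2\tau-3\le R\le\log_2(\tau+1)+4$.*

*Proof.* The system of Proposition 13 has $\sum_jN_j$ elements, with $N_0\le2$ and $N_j\le4^j$ for $j\ge1$. The levels with $4^j\le N$ contribute at most $2N$. There are at most $\frac12\log_2N+2$ other levels. Together with Theorem 10, this proves (i).

In (ii), Lemma 12 gives $N_j\le(\tau+1)2^j$, and the same summation gives the upper bound. For the lower bound, join the $\tau$ vertices of the small side by an alternating path and distribute the remaining vertices evenly among them. This shows $\Delta\le N/\tau+1$. Hence $\sqrt{2N}+\Delta+2\le8N/\tau$, and Theorem 10 applies. ∎

### 6.3 The Decimation Threshold

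Let $\kappa$ be the largest $k$ for which some nondegenerate rule with fewer than $N$ clusters is alias-free on the first $k$ modes. The next result shows that the parameter $\Delta$ is needed on every graph.

**Theorem 15.** *For every connected graph with generic weights,*
$$\max\bigl\{\lfloor\sqrt{2N-2}\rfloor-1,\ \lfloor\Delta/2\rfloor\bigr\}\le\kappa<\sqrt{2N}+\Delta+2.$$

*Proof.* Theorem 3 gives the upper bound. The inequality $\kappa\ge1$ is trivial, and a rule that is exact on two or more modes is nondegenerate. So Proposition 13 with $m=N-1$ gives the first lower bound. For the second, we may assume $\Delta\ge4$.

Win (1989) proved the following. If $d\ge3$, $G$ is connected, and $G-Z$ has at most $(d-2)|Z|+2$ components for every $Z\subseteq V$, then $G$ has a spanning tree of maximum degree at most $d$.

Taking $d=\Delta-1$, we obtain a set $Z$ of size $z\ge1$ such that $G-Z$ has at least $(\Delta-3)z+3$ components. These components and the singletons of $Z$ form at least $(\Delta-2)z+3$ classes.

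Put $k=\lfloor\Delta/2\rfloor$. The sums of $\mathbf u(x)\mathbf u(x)^\top$ over the classes add up to the identity. By Lemma 12, they span a space of dimension at most
$$(z+1)(k-1)+1\le(\Delta-2)z+1.$$
Carathéodory's theorem therefore gives exact nonnegative vertex weights that vanish on at least two classes. Merging the vertices of weight zero leaves fewer than $N$ clusters. ∎

## 7. Toy Example to Illustrate the Bound

Take the path on $N=2m$ vertices with unit weights. Up to normalization, its eigenvectors are
$$u_\ell(x)=\cos\frac{\pi(\ell-1)(x-\frac12)}N.$$
Their averages on the clusters $\{2c-1,2c\}$ are
$$\cos\frac{\pi(\ell-1)}{2N}\,\cos\frac{\pi(\ell-1)(c-\frac12)}m,\qquad c=1,\dots,m.$$
For $\ell\le m$, these vectors are nonzero and mutually orthogonal. So $m$ clusters carry $m$ modes without aliasing.

Now perturb the weights generically, by as little as we like. Since $\Delta=2$, Theorem 3 shows that no nondegenerate rule with $m$ clusters carries $\sqrt{2m}+4$ modes or more. For $m=5000$, the bandwidth falls from $5000$ to at most $103$. Proposition 13 attains $99$.

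## 8. Discussion

On a bounded-degree graph with generic weights, a dyadic decimated system cannot combine the Laplacian eigenbasis, exact tightness and bounded redundancy. With the first two properties, decimation saves asymptotically a factor of two. The transform then has order $N\log N$ outputs and cannot run in linear time. The change of basis made by Zheng et al. is therefore necessary within their framework, and no clustering algorithm can replace it.

**Exact and approximate tightness.** The obstruction concerns exact identities. The sparsification theorem of Batson et al. (2012) preserves the norm of any $k$-dimensional space within a factor $1\pm\varepsilon$ on $O(k/\varepsilon^2)$ vertices. Our bounds show that passing to nearly tight systems changes the order of the number of samples needed.

**Choice of Laplacian.** We used the combinatorial Laplacian, as Zheng et al. do. For the normalized Laplacian of a bipartite graph, the symmetry $\lambda\mapsto2-\lambda$ holds for all weights and Lemma 4(i) fails in general. This is the symmetry that the filter banks of Narang and Ortega exploit.

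**Open questions.** The exact additive term in the bandwidth remains undetermined. Theorem 11 uses pairs of modes that belong to a single channel, so it does not cover banks whose filters all have full support. It would also be interesting to prove the square-root bound for unweighted random regular graphs.

## References

- C. Babecki and D. Shiroma. Eigenpolytope universality and graphical designs. *SIAM J. Discrete Math.*, 2024.
- F. Bartel. Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities. arXiv:2608.25886, 2026.
- J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.
- F. Dai, A. Prymak, V. N. Temlyakov and S. Tikhonov. Integral norm discretization and related problems. *Russian Math. Surveys*, 74, 2019.
- B. Dong. Sparse representation on graphs by tight wavelet frames and applications. *Appl. Comput. Harmon. Anal.*, 42, 2017.
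- T. Emmrich, M. Juhnke and S. Kunis. Two subspace methods for frequency sparse graph signals. *Appl. Comput. Harmon. Anal.*, 2025.
- D. K. Hammond, P. Vandergheynst and R. Gribonval. Wavelets on graphs via spectral graph theory. *Appl. Comput. Harmon. Anal.*, 30, 2011.
- J. Harris. The genus of space curves. *Math. Ann.*, 249, 1980.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1995.
- J. Lu and S. Steinerberger. On pointwise products of elliptic eigenfunctions. Preprint, 2018.
- S. K. Narang and A. Ortega. Perfect reconstruction two-channel wavelet filter banks for graph structured data. *IEEE Trans. Signal Process.*, 60, 2012.
- E. Pavez, B. Girault, A. Ortega and P. A. Chou. Two channel filter banks on arbitrary graphs with positive semi definite variation operators. arXiv:2203.02858, 2022.
- C. Poignard, T. Pereira and J. P. Pade. Spectra of Laplacian matrices of weighted graphs: structural genericity properties. *SIAM J. Appl. Math.*, 78, 2018.
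- S. Steinerberger and R. R. Thomas. Random walks, equidistribution and graphical designs. Preprint, 2022.
- Y. G. Wang and X. Zhuang. Tight framelets and fast framelet filter bank transforms on manifolds. *Appl. Comput. Harmon. Anal.*, 48, 2020.
- S. Win. On a connection between the existence of $k$-trees and the toughness of a graph. *Graphs Combin.*, 5, 1989.
- H.-N. Wu and X. Zhuang. Nearly tight framelet systems from nested Marcinkiewicz–Zygmund measures on compact Riemannian manifolds. arXiv:2608.20058, 2026.
- X. Zheng, B. Zhou, Y. G. Wang and X. Zhuang. Decimated framelet system on graphs and fast $\mathcal G$-framelet transforms. *J. Mach. Learn. Res.*, 23, 2022. arXiv:2012.06922.
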